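\documentclass[envcountsame]{llncs}
\usepackage{amsmath,amssymb}

\newcommand{\Terms}{\mathbb{T}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bF}{\mathbf{F}}
\newcommand{\gen}[1]{\langle #1\rangle}
\newcommand{\conv}{\mathrm{conv}}
\newcommand{\spn}{\mathrm{span}}

\begin{document}

\title{Recognizing Prime Implicates without Abducibles in Equational Logic and in Integer Arithmetic}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
An implicate of a formula is prime if no strictly stronger clause is an implicate. Modulo a theory, this is usually guaranteed only relative to a finite set of abducible literals chosen in advance. We show that primality can be decided without such a set in two basic theories, taken separately. For ground formulas with equality and uninterpreted functions, the problem is coNEXPTIME-complete, and hardness holds for a fixed clause. For Presburger formulas it is decidable, whether the literals are linear inequalities only or also include linear equations and disequations. In contrast, it is undecidable whether a ground equational formula has an implicate consisting of at most two disequations.
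\end{abstract}

\section{Introduction}

We present procedures that decide whether a clause is a prime implicate of a formula modulo a theory, when no restriction is put on the terms of the competing clauses. The negation of an implicate of $S$ is a conjunction of hypotheses that contradicts $S$. When $S$ describes the failures of a program, such a conjunction is a missing precondition, and primality means that no logically weaker conjunction would do.

Consider for instance the formula $f(f(a))=a\wedge f(a)\neq a$. Its implicate $f(a)\neq a$ is prime among the clauses of depth $1$. Yet $f^2(a)\neq f(a)$ is a strictly stronger implicate, $f^3(a)\neq f^2(a)$ is stronger still, and so on. The implicate $f(f(a))=a$, on the other hand, cannot be improved at any depth. Raising a depth bound will eventually expose every non-prime implicate, but it does not tell when to stop. Arithmetic has a similar difficulty with coefficients. Let $S$ state that the pair of integers $(x,y)$ is neither $(0,0)$ nor $(1000,k)$. The hypothesis $x=y=0$ contradicts $S$, and it is a weakest such conjunction of linear inequalities exactly when $\gcd(1000,k)>1$.

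Echenim, Peltier and Sellami \cite{EPS18} gave an algorithm that generates implicates modulo any decidable theory, and evaluated it on uninterpreted functions and integer arithmetic. Their algorithm receives a finite set of \emph{abducible} literals, and its output is prime relative to that set. The user may also bound the number of literals in the implicates. We study what remains computable when the set of abducibles is removed, and obtain three results.
\begin{itemize}
\item In ground equational logic, a non-prime implicate can always be strengthened to an implicate of exponential dag size, and primality is coNEXPTIME-complete (Theorem~\ref{thm:euf}). Thus a finite set of abducibles that suffices to test a given clause can be computed.
\item In linear integer arithmetic, primality is decidable, both when literals are inequalities and when they also include equations and disequations (Theorems~\ref{thm:ineq} and~\ref{thm:diseq}). The first result says that one can decide whether the integer points of a rational polyhedron form a maximal polyhedral subset of a Presburger set.
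\item In ground equational logic, it is undecidable whether there is an implicate of the form $s\neq t\vee s'\neq t'$, while the question is decidable for a single disequation (Theorem~\ref{thm:two}). Hence no computable depth bound suffices to find such implicates.
\end{itemize}

\paragraph{Related work.}
In propositional logic, primality is tested by deleting one literal at a time; see \cite{Marquis} for a survey. Bienvenu \cite{Bienvenu} proved that recognition is PSPACE-complete in the modal logic K. With equality, deleting literals is not sufficient even for clauses on constants \cite{EP16}. The calculus of Echenim, Peltier and Tourret \cite{EPT17} derives all equational implicates up to redundancy, but saturation need not terminate, and a derived clause may be superseded later. Other work on abduction modulo theories minimizes the variables in an explanation \cite{DDMA12} or treats free constructors \cite{Maher}. We know of no earlier decision procedure for unrestricted primality in either of the theories considered here.

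Our treatment of arithmetic uses the \emph{observers} of a lattice polytope, introduced by Averkov and Schymura \cite{AS22}, who compute them when there are finitely many. We describe them for every integral polyhedron, by an existential formula with divisibility. The induction that yields this formula follows Lenstra's use of flatness \cite{Lenstra}, and was suggested by Lawrence's finiteness theorem for closed subgroups of a torus \cite{Lawrence}. The undecidability proof adapts the shifted pairing technique of Plaisted \cite{Plaisted} and of Gurevich and Veanes \cite{GV99}, developed for simultaneous rigid $E$-unification. That problem was also used to show that syntax-guided synthesis with uninterpreted functions is undecidable \cite{CRST15}.

Section~\ref{sec:prel} fixes the terminology. Sections~\ref{sec:euf} and~\ref{sec:lia} treat equational logic and arithmetic, and are independent of each other. Section~\ref{sec:two} deals with implicates of bounded length, and Section~\ref{sec:conc} lists the questions left open.

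\section{Preliminary notions}\label{sec:prel}

Fix a theory and a set of ground literals closed under complement. The symbol $\models$ denotes entailment modulo the theory. A \emph{clause} is a finite disjunction of literals and a \emph{cube} is a finite conjunction of literals. A clause $C$ is an \emph{implicate} of a formula $S$ if $S\models C$. It is \emph{prime} if moreover every implicate $D$ with $D\models C$ satisfies $C\models D$.

We mostly work with the cube $Q$ that negates $C$. A cube $Q$ is an \emph{explanation} if $S\wedge Q$ is unsatisfiable. Thus $C$ is a prime implicate iff $Q$ is an explanation and no explanation is strictly weaker than $Q$. A tautology is prime iff $S$ is valid. Indeed, a countermodel of $S$ gives a satisfiable explanation, by fixing the values of the atoms of $S$ in equational logic, or those of its variables in arithmetic. We may therefore assume that $Q$ is a satisfiable explanation.

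In \emph{equational logic}, the signature is finite and one-sorted, contains a constant, and has equality as its only predicate. It is part of the input and may contain symbols that occur neither in $S$ nor in $C$. The set of ground terms is $\Terms$, and sizes are measured with common subterms shared. The congruence on $\Terms$ generated by a set of equations $G$ is $\gen{G}$, and $X\vee G$ stands for $\gen{X\cup G}$. A satisfiable cube with set of equations $G$ has $\Terms/\gen{G}$ as a model, so it entails $s=t$ iff $(s,t)\in\gen{G}$.

Let $N$ be a finite set of terms closed under subterms, and let $G$ be a set of equations on $N$. A term is \emph{internal} if it is $\gen{G}$-equivalent to a term of $N$, and \emph{external} otherwise. The algebra $\Terms/\gen{G}$ is the free completion of the partial algebra $N/\gen{G}$, which gives the following standard facts (see, e.g., \cite{Kozen}).

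\begin{proposition}\label{prop:free}
\begin{enumerate}
\item If $f(t_1,\dots,t_k)$ is internal, then $N$ contains a term $f(u_1,\dots,u_k)$ with each $u_i$ equivalent to $t_i$.
\item If $f(t_1,\dots,t_k)$ is external, then the terms equivalent to it are the $f(s_1,\dots,s_k)$ with each $s_i$ equivalent to $t_i$.
\end{enumerate}
\end{proposition}

\begin{proposition}\label{prop:diseq}
Let $Q$ be a satisfiable cube on $N$ with set of equations $G$. If $Q\models s\neq t$, then $s$ and $t$ are internal.
\end{proposition}
\begin{proof}
Let the rank of a term be $0$ if it is internal, and otherwise one more than the largest rank of an argument ($1$ for an external constant). Equivalent terms have the same rank. Suppose that $t$ is external and that its rank is at least that of $s$. The class of $t$ occurs as the value of exactly one entry in the operation tables of $\Terms/\gen{G}$. Change this value to the class of $s$. The terms of $N$, the term $s$ and the arguments of $t$ have no subterm equivalent to $t$, so they keep their values. We obtain a model of $Q\wedge s=t$, a contradiction.\qed
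\end{proof}

A \emph{cell} of an algebra is an expression $f(a_1,\dots,a_k)$ whose arguments are elements of the algebra. A \emph{translation} is a cell with one argument replaced by a hole; the other arguments are its \emph{parameters}. A \emph{path} is a finite word of translations, which are applied to an element from left to right. Given a symmetric set of pairs $M$, a \emph{step} is a pair $(p(u),p(v))$, where $p$ is a path and $(u,v)\in M$. By Mal'cev's lemma \cite{BS81}, the congruence generated by $M$ is the reflexive and transitive closure of the set of steps.

\section{On prime implicates in equational logic}\label{sec:euf}

Let $S$ be a ground formula and $Q$ a satisfiable explanation. We denote by $E$ the set of equations of $Q$, by $N$ the set of subterms of $S$ and $Q$, and we let $\theta=\gen{E}$. The words internal and external refer to $N$ and $E$. The input size $n$ bounds $|N|$, the number of symbols and their arities, and \emph{exponential} means at most $2^{n^{O(1)}}$. The classes of $\theta$ are called \emph{blocks}. At most $n$ of them are internal.

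The difficult case is that of a weaker explanation whose equations generate a congruence strictly below $\theta$. We keep an exponential part of the corresponding algebra. We then rebuild the remainder so that any model of $S$ affected by the change is forced to satisfy $E$.

\subsection{Reduction to a single component}

\begin{definition}
A \emph{type} is an equivalence relation on $N$ induced by a model of $S$. A pair $(s,t)$ is \emph{forbidden} for a type $M$ if either $s,t\in N$ and $(s,t)\notin M$, or $Q\models s\neq t$. A congruence $X\subseteq\theta$ \emph{refutes} $M$ if $X\vee M$ contains a forbidden pair.
\end{definition}
There are at most $n^n$ types. By Proposition~\ref{prop:diseq}, forbidden pairs consist of internal terms.

\begin{proposition}\label{prop:refute}
Let $Q'$ be an explanation such that $Q\models Q'$, and let $X\subseteq\theta$ be generated by its equations. Then $X$ refutes every type. If $X=\theta$, then $Q'$ is equivalent to a cube on $N$.
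\end{proposition}
\begin{proof}
If $X\vee M$ induces $M$ on $N$, then $\Terms/(X\vee M)$ satisfies $S$ and the equations of $Q'$. It therefore falsifies a disequation of $Q'$, which is entailed by $Q$. The second claim follows from Proposition~\ref{prop:diseq}.\qed
\end{proof}
In particular $\theta$ refutes every type. Hence a congruence $Y\subseteq\theta$ refutes $M$ as soon as $Y\vee M\supseteq\theta$.

Consider the graph on blocks with an edge from $\sigma$ to $\sigma'$ when some term of $\sigma'$ has an argument in $\sigma$. Predecessors of internal blocks are internal. A congruence $X\subseteq\theta$ \emph{splits} a block if this block is not a single $X$-class. It is \emph{confined} to a set of blocks $Z$ if it splits no block outside $Z$.

\begin{lemma}\label{lem:confine}
Assume that some congruence strictly contained in $\theta$ refutes every type. Then there is such a congruence $X$ that is maximal among the congruences strictly contained in $\theta$, and is confined to a strongly connected component $Z$ of internal blocks.
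\end{lemma}
\begin{proof}
Since $E$ is finite, Zorn's lemma provides a maximal $X\subsetneq\theta$ above the given congruence, and $X$ still refutes every type. It splits the block of some equation of $E$. Choose a component $Z$ of internal blocks that contains a split block and cannot be reached from any split block outside $Z$. Let $X'$ agree with $X$ on $Z$ and with $\theta$ elsewhere. Each argument of a term in $Z$ lies in $Z$ or in an unsplit block, so $X'$ is a congruence. As $X\subseteq X'\subsetneq\theta$, we have $X'=X$.\qed
\end{proof}

\subsection{Keeping a small part of the algebra}

We fix $X$ and $Z$ as in Lemma~\ref{lem:confine} and let $\bA=\Terms/X$. From now on, confined means confined to $Z$. In the quotient by a confined congruence, every element has a block, and each block outside $Z$ has a single element. We say that an element is \emph{in $Z$} if its block is.

\begin{definition}
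A \emph{piece} is a finite set $P$ of elements of $\bA$ in $Z$ such that:
\begin{itemize}
\item $P$ contains all the values in $Z$ of terms of $N$;
\item each element of $P$ is the value of a term all of whose subterms have their values in $P$ or outside $Z$.
\end{itemize}
The algebra $\bF_P$ consists of $P$, of the elements of $\bA$ outside $Z$, and of formal expressions called \emph{fresh} elements, generated as follows. A cell $f(\bar a)$ has a block, determined by those of $\bar a$. If this block is outside $Z$, the value of the cell is its only element. If no argument is fresh and the value of the cell in $\bA$ is in $P$, this value is kept. Otherwise the value is the fresh element $f(\bar a)$.
\end{definition}

Every element of $\bF_P$ is the value of a term, so $\bF_P\cong\Terms/X_P$ for a confined congruence $X_P$. If $P\subseteq P'$, evaluating the fresh elements defines homomorphisms $\bF_P\to\bF_{P'}\to\bA$ that fix the other elements.

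An element is \emph{old} if it is internal and not fresh. Terms of $N$ have the same old values in $\bF_P$ as in $\bA$, so every internal block contains an old element. A fresh element is the value of exactly one cell, and a cell with a fresh argument and a value in $Z$ has a fresh value. The \emph{height} of an element is its depth as a formal expression, and its \emph{weight} is the number of its distinct fresh subexpressions. Both are $0$ for non-fresh elements.

\begin{proposition}\label{prop:fresh}
If $\bF_P$ has a fresh element, then $Z$ contains a cycle, and each block of $Z$ contains a fresh element of weight at most $n$ and another one of weight at most $2n$.
\end{proposition}
\begin{proof}
Take a fresh element of height $1$. Its cell has an argument in $Z$, since otherwise it would be the cell of a term of $N$, by Proposition~\ref{prop:free}. So $Z$ contains a cycle. Every edge of $Z$ is realized by a translation with old parameters. It suffices to go to the desired block, and then once around a cycle.\qed
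\end{proof}

For a type $M$, let $\rho$ be the congruence that $M$ generates on $\bF_P$. A \emph{link} of $M$ is a pair $(x,y)\in\rho$ such that $x$ is fresh, $y$ is internal and $x\neq y$. The next lemma shows that a type without links is not affected when $\bA$ is replaced by $\bF_P$.

\begin{lemma}\label{lem:nolink}
If $M$ has no link in $\bF_P$, then $X_P$ refutes $M$.
\end{lemma}
\begin{proof}
Let $(s,t)\in X\vee M$ be forbidden, with values $a,b$ in $\bA$. If $a=b$, then $Q\models s=t$. Hence $s,t\in N$, and $(s,t)\in X_P$.

Assume that $a\neq b$, and let $h:\bF_P\to\bA$ be the homomorphism. The congruence generated by $M$ on $\bA$ is the transitive closure of $h(\rho)$. Take a shortest sequence $a=a_0,\dots,a_m=b$ with $a_{i-1}=h(x_i)$, $a_i=h(y_i)$ and $x_i\mathrel\rho y_i$. By minimality, $x_i\neq y_i$ and $y_i\neq x_{i+1}$. An external element has only one preimage under $h$, so all the $a_i$ are internal. Since there is no link, all the $x_i$ and $y_i$ are old. As $h$ fixes old elements, $m=1$, and $a,b$ are old and $\rho$-equivalent.

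If $s,t\in N$, this gives $(s,t)\in X_P\vee M$. Otherwise $Q\models s\neq t$, and any two terms with values $a,b$ in $\bF_P$ form a forbidden pair, because they are $\theta$-equivalent to $s$ and $t$.\qed
\end{proof}

\begin{lemma}\label{lem:short}
If $M$ has a link in $\bF_P$, then it has one whose two elements have weight at most $4n$.
\end{lemma}
\begin{proof}
Call a block $\sigma$ \emph{shared} if some cell with value in $Z$ has an argument in $\sigma$ and, at another position, an argument in $Z$. Shared blocks are internal. Call an element \emph{isolated} if its $\rho$-class is a singleton.

\emph{Case 1: some element of a shared block is not isolated.} Take a step $(p(u),p(v))$ with $p(u)\neq p(v)$ and $p(u)$ in a shared block, where the length $k$ of $p$ is minimal. Let $(a_j,b_j)$ be the image of $(u,v)$ under the first $j$ translations. Then $a_j\neq b_j$ and $a_j$ is internal. For $j<k$, neither $a_j$ nor $b_j$ is in a shared block. So if the next translation sends one of them into $Z$, its parameters are outside $Z$ and therefore old.

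Suppose that for some $j$, both elements are internal and one is fresh. For the least such $j$, the elements $a_{j-1}$ and $b_{j-1}$ are old, and we obtain a link with weights at most $1$.

Otherwise no $b_j$ is fresh, and $a_j$ is fresh only if $b_j$ is external. The $a_j$ for which $b_j$ is external lie in distinct blocks. Indeed, cutting out the part of $p$ between two equal blocks would leave the final first component in the same block and the second one external. Thus $a=a_k$ has weight at most $n$, and $b=b_k$ has weight $0$. Since the block of $a$ is shared, there is a cell $g(\cdot,\cdot)$ with two holes and old parameters, and a block $\sigma\in Z$, such that $g(a,z)$ is in $Z$ for $z$ in $\sigma$. Take distinct fresh $z,z'$ in $\sigma$ of weight at most $2n$. The element $g(a,z)$ is fresh, and it is $\rho$-equivalent to $g(b,z)$ and distinct from it. If $g(b,z)$ is internal, this is the required link. If not, then $g(b,z)=g(b,z')$, and $(g(a,z),g(a,z'))$ is the required link.

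\emph{Case 2: all elements of shared blocks are isolated.} Choose a link $(x,y)$ and a sequence of steps $x=c_0,\dots,c_m=y$ so as to minimize $m$ plus the total length of the paths. The $c_i$ are then distinct. We show that $x$ has height $1$. If $y$ is fresh, the same argument applies to $y$, which concludes the proof.

Suppose that $x=\tau(x')$ for a translation $\tau$ and a fresh element $x'$. The parameters of $\tau$ are in shared blocks, hence isolated. As $x$ is not the value of a term of $N$, the path of the first step is nonempty. Its last translation produces the only cell of $x$, with a non-isolated element in the hole. So this translation is $\tau$, and $c_1=\tau(c_1')$ for a step $(x',c_1')$ with a shorter path. In particular $x'$ is not isolated. Its block is thus not shared, and the parameters of $\tau$ are outside $Z$.

Now let $c_i=\tau(c_i')$ with $c_i'$ external. Then $c_i$ is external, so $i<m$. By Proposition~\ref{prop:free}, $\tau(c_i')$ is the only cell with value $c_i$, since all its arguments are outside $Z$. The same reasoning gives $c_{i+1}=\tau(c'_{i+1})$ for a step $(c_i',c'_{i+1})$ with a shorter path. We eventually reach an internal $c_i'$ with $i\geq1$, and $c_i'\neq x'$ because $c_i\neq x$. The link $(x',c_i')$ contradicts minimality.\qed
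\end{proof}

A path is a \emph{$Z$-path for $x$} if all its prefixes, including the empty one, send $x$ into $Z$. This depends only on the blocks of $x$ and of the parameters. We say that $y$ \emph{follows} $x$ if every $Z$-path for $x$ is a $Z$-path for $y$. If $x$ is fresh and $p$ is a $Z$-path for $x$, then $p(x)$ is fresh, and $p(x)=p(z)$ implies $x=z$. Applying such a path to a link in which $y$ follows $x$ therefore yields a link with the same property.

\begin{lemma}\label{lem:piece}
There is a piece $P$ of exponential size such that every type not refuted by $X_P$ has a link $(x,y)$ in $\bF_P$, with weights at most $5n^2$, in which $y$ follows $x$.
\end{lemma}
\begin{proof}
Call a link $(x,y)$ of $M$ \emph{repeated} if there are old elements $x_0\mathrel\rho y_0$, possibly equal, in the blocks of $x$ and $y$ respectively. Start with the piece consisting of the values in $Z$ of the terms of $N$. As long as some type has a non-repeated link $(x,y)$ with weights at most $4n$, add to $P$ the values in $\bA$ of the fresh subexpressions of $x$ and $y$. The images of $x$ and $y$ are then old and equivalent, and they remain so. Each triple made of a type and two internal blocks is thus handled at most once, and the final piece has exponential size.

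Let $M$ be a type not refuted by $X_P$. By Lemmata~\ref{lem:nolink} and~\ref{lem:short}, it has a link $(x,y)$ with weights at most $4n$, and this link is repeated. If $y$ follows $x$ we are done. Otherwise some $Z$-path $p$ for $x$ sends $y$ outside $Z$. We can choose $p$ with old parameters and, by cutting out repeated pairs of blocks, of length at most $n^2$. Then $p(y)=p(y_0)$. Hence $(p(x),p(x_0))$ is a link, and its two elements are in the same block.\qed
\end{proof}

\subsection{Rebuilding the remainder}

\begin{lemma}\label{lem:close}
There is a confined congruence $Y\subsetneq\theta$ that refutes every type and such that $\Terms/Y$ has exponentially many internal elements.
\end{lemma}
\begin{proof}
Let $P$ be given by Lemma~\ref{lem:piece}, let $\bF=\bF_P$, and call a type \emph{pending} if $X_P$ does not refute it. If $\bF$ has no fresh element, no type is pending and we take $Y=X_P$. Otherwise it suffices to find a confined $Y\supseteq X_P$, with exponentially many internal classes, that keeps the old elements distinct and satisfies $Y\vee M\supseteq\theta$ for all pending $M$. Such a $Y$ differs from $\theta$, because the two sides of some equation of $E$ have distinct old values.

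By Proposition~\ref{prop:fresh}, each block of $Z$ is sent into $Z$ by at least one translation of $\bF$. We distinguish two cases.

\smallskip
\emph{Case 1: this translation is unique for each block.} Then $Z$ is a cycle, say of length $\ell$. The parameters of these translations are outside $Z$, since blocks of $Z$ have several elements in $\bF$. The translations thus define a successor map $\nu$ on the elements in $Z$, both in $\bF$ and in $\bA$. Each such element is reached by iterating $\nu$ from the value of a term of $N$. Any $\nu$-invariant equivalence on these elements that refines the blocks is a congruence, when extended by the identity. Let $A_Z$ be the set of elements of $\bA$ in $Z$, and let $\mu$ be the relation of being in the same block. By maximality of $X$, the only such equivalences on $A_Z$ are $\mu$ and the identity.

If $|A_Z|\leq2\ell$ we take $Y=X$. Otherwise we claim that $A_Z$ is a single cycle of $\nu$. If $\nu(a)=\nu(b)$ with $a\neq b$, then merging only $a$ and $b$ must give $\mu$, so $|A_Z|=\ell+1$. Hence $\nu$ is injective. It is also surjective, for otherwise the restriction of $\mu$ to its image would be neither $\mu$ nor the identity. Being covered by finitely many forward orbits, $A_Z$ is a finite union of cycles. If one cycle is longer than $\ell$, the restriction of $\mu$ to it must be $\mu$, so there is no other cycle. If all cycles have length $\ell$, then merging two of them must give $\mu$, so $|A_Z|=2\ell$. This proves the claim.

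As $\bF$ has fresh elements, $P$ is a proper subset of this cycle, hence a disjoint union of arcs. In $\bF$ these arcs extend to at most $|P|$ disjoint infinite rays. Take a prime $q$, and map the rays to the integers modulo $\ell q$, so that $\nu$ becomes the addition of $1$ and the blocks correspond to the residues modulo $\ell$. For a suitable exponential $q$, the starting points can be placed so that all elements of weight at most $5n^2$ have distinct images in $[0,q)$. The kernel of this map defines $Y$.

Let $M$ be pending, with link $(x,y)$ given by Lemma~\ref{lem:piece}. The images of $x$ and $y$ differ by some $d$ with $0<|d|<q$. Since $y$ follows $x$, we have $\nu^j(x)\mathrel\rho\nu^j(y)$ for all $j$. So $Y\vee M$ relates $i$ to $i+d$, and hence to $i+\ell d$, for all $i$. As $d$ is invertible modulo $q$, it relates all positions that agree modulo $\ell$. Thus $Y\vee M\supseteq\theta$.

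\smallskip
\emph{Case 2: some block $\sigma_*\in Z$ has two such translations.} In this case we only use translations whose parameters have weight at most $n$. Two of them still send $\sigma_*$ into $Z$, because a parameter in $Z$ may be chosen either old or fresh. Complete them to $Z$-paths $\alpha_0,\beta_0$ returning to $\sigma_*$. Then $\alpha=\alpha_0\beta_0$ and $\beta=\beta_0\alpha_0$ are distinct words of the same length $\lambda\leq2n$.

Call an element \emph{tall} if its height exceeds $n$. Call two elements \emph{independent} if neither is a subexpression of the other. If $z$ is tall and $p$ is a $Z$-path for $z$, then each cell created by $p$ has exactly one tall argument, and:
\begin{quote}
$(\star)$ a tall subexpression of $p(z)$ is either a subexpression of $z$ or of the form $p'(z)$ for a prefix $p'$ of $p$.
\end{quote}
It follows that two independent tall elements remain independent when arbitrary $Z$-paths are applied to them. We now produce many independent links, and then assign values to their elements.

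\emph{Preparing one link.} Let $M$ be pending, with link $(x,y)$ given by Lemma~\ref{lem:piece}. Paths are always applied to both components. If some $Z$-path for $x$ makes $y$ fresh, apply a shortest one, which has length at most $n|P|$. Then move $x$ to $\sigma_*$ and apply $\alpha^n$. Now $x$ is tall, and $y$ either is tall or stays old under all further paths.

If $y$ is tall, we make it independent of $x$. This already holds if their heights are equal. Otherwise let $z$ be the lower and $z'$ the higher of the two, and let $\delta$ be the difference in height. Let $w$ be $\alpha^\delta\alpha$ or $\alpha^\delta\beta$. If $w(z)$ is a subexpression of $w(z')$, then by $(\star)$ it equals $w'(z')$, where $w'$ is the prefix of $w$ of length $|w|-\delta$. Reading the cells from the top shows that $w'$ is also a suffix of $w$, so $w$ has period $\delta$. The two candidate words are distinct, of equal length, and agree on their first $\delta$ letters. Hence one of them does not have period $\delta$, and we apply that one.

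\emph{Separating copies.} For each pending type and each equation $u=v$ of $E$ whose block is in $Z$, make $|P|+1$ copies of the prepared link. Call their fresh components \emph{marked}. Consider two marked components $z,z'$ of different copies, where $z$ is at least as high as $z'$. Apply $\alpha$ to the copy of $z'$ until this component is at least as high as $\alpha(z)$. The elements $\alpha(z)$ and $\beta(z)$ are distinct, of equal height, and higher than the original $z'$. By $(\star)$, at most one of them is a subexpression of the new $z'$. The other one is independent of it, and we apply the corresponding word to the copy of $z$. This raises the maximal height by at most $2\lambda$ for the two components concerned, and the height difference within a copy never changes.

Do this for all pairs of marked components. Finally, in each copy made for $u=v$, move the first component to the block of $u$. The marked elements are now pairwise independent. Their number, their heights and therefore their weights are exponential.

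\emph{Assigning values.} Assign to each marked second component an old element of its block, and regard an old second component as assigned to itself. Among the $|P|+1$ copies made for $M$ and $u=v$, two have the same value assigned to their second components. Assign the values of $u$ and $v$ to the first components of these two copies. Assign to every remaining marked element any old element of its block.

Let $\bB$ consist of the non-fresh elements of $\bF$ and of the proper fresh subexpressions of marked elements. By independence, no marked element is in $\bB$. A cell of $\bB$ keeps its value in $\bF$ if this value is in $\bB$. A marked value is replaced by the element assigned to it, and any other value by a fixed old element of its block. Evaluation defines a block-preserving homomorphism $\bF\to\bB$, which fixes $\bB$ and sends each marked element to its assigned value. Let $Y$ be the kernel of $\Terms\to\bB$. For a pending type $M$, the two selected copies show that $(u,v)\in Y\vee M$. The equations of $E$ outside $Z$ already belong to $Y$. Hence $Y\vee M\supseteq\theta$.\qed
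\end{proof}

The congruence $Y$ need not be finitely generated, because it agrees with $\theta$ on all external blocks. We show that a small part of it is enough.

\begin{lemma}\label{lem:present}
There is an explanation of exponential size that is strictly weaker than $Q$.
\end{lemma}
\begin{proof}
Let $Y$ be given by Lemma~\ref{lem:close}, and let $U_0$ be the set of internal elements of $\Terms/Y$. Choose for each $a\in U_0$ a term $t_a$ with value $a$, whose arguments are previously chosen terms. Fix a type $M$. We build a set of elements $U$, starting from $U_0$. Let $U^+$ be the set of values of cells with arguments in $U$, and choose a term $t_b=f(t_{a_1},\dots,t_{a_k})$ for each new such value $b=f(\bar a)$. Let
\[E_M=\{\,f(t_{a_1},\dots,t_{a_k})=t_{f(\bar a)}\mid \bar a\in U^k,\ f\text{ of arity }k\,\}\subseteq Y,\]
and write $\equiv$ for $\gen{E_M\cup M}$. Every internal term is $\equiv$-equivalent to $t_a$, where $a$ is its value. Call a term \emph{live} if it is $\equiv$-equivalent to an internal term.

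Suppose that some external $b\in U^+$ is such that $t_b$ is live, but $t_b\not\equiv t_e$ for all external $e\in U$. Then add $b$ to $U$, and repeat. Each addition enlarges the set of $a\in U_0$ such that $t_a\equiv t_e$ for some external $e\in U$. The process thus stops with $|U|\leq2|U_0|$, and $E_M$ has exponential size. All arguments of terms occurring in $E_M\cup M$ are live. By Proposition~\ref{prop:free} applied to these equations, the arguments of any live term are live.

We prove by induction on $t$ that if $(t,t')\in Y$ and $t$ is live, then $t\equiv t'$, and that if moreover $t$ is external, then $t\equiv t_e$ for some external $e\in U$. This is clear when $t$ is internal. Otherwise $t=f(s_1,\dots,s_k)$ and $t'=f(s_1',\dots,s_k')$, where $s_i\mathrel\theta s_i'$ and the $s_i$ are live. If $s_i$ is internal, let $a_i,a_i'\in U_0$ be the values of $s_i,s_i'$. If $s_i$ is external, then $(s_i,s_i')\in Y$, and the induction hypothesis gives an external $a_i=a_i'\in U$ with $s_i\equiv s_i'\equiv t_{a_i}$. The cells $f(\bar a)$ and $f(\bar a')$ have the same block. This block is external, since either some $a_i$ is external or it is the block of $t$. They thus have the same value $b\in U^+$, and $t\equiv t_b\equiv t'$. The stopping condition provides $e$.

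Extend $\equiv$ by merging all non-live terms. The result is a congruence that contains $Y$ and $M$. Hence $Y\vee M$ and $\equiv$ coincide on internal terms, and $E_M\cup M$ identifies a forbidden pair.

Let $Q'$ consist of all the sets $E_M$ and of the disequations $t_a\neq t_b$, with $a,b\in U_0$, that are entailed by $Q$. Then $Q\models Q'$, and $\Terms/Y$ satisfies $Q'$ but not $Q$. A model of $S\wedge Q'$ of type $M$ would identify a forbidden pair, contradicting either the definition of $M$ or a disequation of $Q'$. So $Q'$ is an explanation.\qed
\end{proof}

\subsection{The complexity of recognition}

\begin{lemma}\label{lem:hard}
Let $C$ be the clause
\[a\neq c_1\vee a\neq c_2\vee a\neq c_3\vee a\neq f_0(a)\vee a\neq f_1(a).\]
Deciding whether $C$ is a prime implicate of a given formula, built on $f_0$, $f_1$ and constants, is coNEXPTIME-hard.
\end{lemma}
\begin{proof}
It is NEXPTIME-complete to decide whether a graph on $\{0,1\}^m$, whose edge relation is given by a circuit, is $3$-colourable \cite{PY86}. We assume $m\geq2$. For a binary word $w=w_1\dots w_k$, let $w(t)=f_{w_k}(\dots f_{w_1}(t))$.

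We use new constants $b_i,b_i'$ for $0\leq i\leq m$, and Boolean variables for two words $w,w'\in\{0,1\}^m$ and for the gates of the circuit. Each Boolean variable is an equation between two new constants. Let $B$ be a formula of polynomial size stating that:
\begin{itemize}
\item $b_0=b_0'=a$, $b_i=f_{w_i}(b_{i-1})$ and $b_i'=f_{w_i'}(b'_{i-1})$, and the gates have their correct values on input $(w,w')$;
\item either $b_m$ differs from $c_1,c_2,c_3$, or $(w,w')$ is an edge and $b_m=b_m'$.
\end{itemize}
Let $S=C\wedge B$, and let $Q$ be the negation of $C$. We show that $C$ is not prime iff the graph is $3$-colourable.

Let $\chi$ be a $3$-colouring. Let $Q'$ contain $w(a)=c_{\chi(w)}$ for all $w\in\{0,1\}^m$. For each of the $15$ choices of $i<j$ and of an equation $u=v$ of $Q$, take a different word $z$ of length $4$, and add $z(c_i)=u$ and $z(c_j)=v$. Then $Q\models Q'$. Oriented from left to right, $Q'$ is a reduced ground rewrite system in which $a$ and $c_1$ are irreducible, so $Q'\not\models Q$. A model of $Q'\wedge B$ satisfies $c_i=c_j$ for some $i<j$, hence satisfies $Q$. So $Q'$ is an explanation.

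Conversely, let $Q'$ be a strictly weaker explanation. Since $Q$ has a one-element model, $Q'$ contains only equations. The nontrivial ones belong to $\gen{Q}$, so they do not mention the new constants. Take a model of $Q'\wedge C$. It has at least two elements, and $B$ must be false however the new constants are reinterpreted. Hence each $w(a)$ equals some $c_i$, and adjacent vertices have different values. This gives a $3$-colouring.\qed
\end{proof}

\begin{theorem}\label{thm:euf}
In ground equational logic, if an implicate $C$ of $S$ is not prime, then $S$ has a strictly stronger implicate of dag size $2^{n^{O(1)}}$, where $n$ is the size of the input. Deciding whether a clause is a prime implicate of a ground formula is coNEXPTIME-complete.
\end{theorem}
\begin{proof}
Tautologies were treated in Section~\ref{sec:prel}. Otherwise, apply Proposition~\ref{prop:refute} to a strictly weaker explanation. Either it is equivalent to a cube on $N$, or the hypothesis of Lemma~\ref{lem:confine} holds and Lemma~\ref{lem:present} applies. This proves the size bound.

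To show that $C$ is not a prime implicate, one either finds that $S\not\models C$, or guesses a cube $Q'$ of exponential size. The conditions $Q\models Q'$ and $Q'\not\models Q$ are checked by congruence closure. The unsatisfiability of $S\wedge Q'$ is checked by one congruence closure per type. All this takes exponential time. Hardness is Lemma~\ref{lem:hard}.\qed
\end{proof}

\section{On prime implicates in integer arithmetic}\label{sec:lia}

In this section $S$ is any Presburger formula with free symbols $x=(x_1,\dots,x_d)$ ranging over $\ZZ$. We identify formulas with their sets of solutions. Besides quantifier elimination for Presburger arithmetic, we use three known results.
\begin{itemize}
\item The convex hull of the integer points of a rational polyhedron is a computable rational polyhedron. It has the form $\conv(V)+R$, where $V$ is a finite set of integer points and the cone $R$ is generated by finitely many integer vectors \cite{Schrijver}.
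\item \emph{Flatness} \cite[Ch.~VII]{Barvinok}: there is a computable function $\omega$ with the following property. If a $t$-dimensional convex body in $\RR^t$ misses a translate of a lattice of rank $t$, then some nonzero linear form is integral on the lattice and varies by at most $\omega(t)$ on the body.
\item The existential theory of $(\ZZ,0,1,+,<,\mid)$, where $\mid$ is divisibility between arbitrary terms, is decidable \cite{Beltyukov,Lipshitz}. We call its formulas \emph{divisibility formulas}.
\end{itemize}

Let $Q$ be a satisfiable explanation. Its set of solutions is a finite union of sets of integer points of polyhedra. Its closed convex hull can thus be computed in the form
\[P=\conv(V)+R=\{x\in\RR^d\mid a_i\cdot x\leq b_i,\ 1\leq i\leq m\},\]
with integer $a_i,b_i$, where $R=\{x\mid a_i\cdot x\leq0\text{ for all }i\}$. For $p\in\ZZ^d$, the least polyhedron containing $P$ and $p$ is $P_p=\conv(V\cup\{p\})+R$. A point $q$ is in $P_p$ iff, for some $\lambda\in[0,1]$,
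\begin{equation}\label{eq:hull}
a_i\cdot q-b_i\leq\lambda\,(a_i\cdot p-b_i)\qquad\text{for all }i.
\end{equation}
For $\lambda=1$ this says that $q\in p+R$. Let $e_i(x)=\max(0,a_i\cdot x-b_i)$ and $e=(e_1,\dots,e_m)$. Then (\ref{eq:hull}) implies $e(q)\leq\lambda\,e(p)$.

\subsection{Clauses of inequalities}

Assume that the literals are the inequalities $a\cdot x\leq b$ with integer coefficients. Call an integer point $p\notin P$ \emph{safe} if no integer point of $P_p$ satisfies $S$. There is a strictly weaker explanation iff there is a safe point. The obstacle is that safety quantifies universally over $q$ in the nonlinear condition (\ref{eq:hull}). We eliminate this quantifier with the following lemma. For $z\in\ZZ^k$ and an integer $H\geq1$, let $\Lambda(z,H)$ be the lattice $\ZZ^k+\ZZ\,z/H$.

\begin{lemma}\label{lem:elim}
Let $K\subseteq\RR^k$ be bounded and defined by finitely many rational linear inequalities, strict or not. One can compute a divisibility formula $\phi_K(z,H)$ that holds, for $H\geq1$, iff $K\cap\Lambda(z,H)=\emptyset$.
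\end{lemma}
\begin{proof}
Write $\Lambda=\Lambda(z,H)$. Its dual lattice is $\Lambda^*=\{c\in\ZZ^k : H\mid c\cdot z\}$. For fixed integer vectors $c_0,\dots,c_r$, the statement that $\Lambda^*$ meets $c_0+\ZZ c_1+\dots+\ZZ c_r$ is the divisibility formula
\begin{equation}\label{eq:meet}
\exists y_1\dots y_r\ \bigwedge_{j=1}^r(c_j\cdot z\mid y_j)\ \wedge\ (H\mid c_0\cdot z+y_1+\dots+y_r).
\end{equation}
We express $K\cap\Lambda=\emptyset$ as a positive Boolean combination of such statements, by induction on $t=\dim K$. The case $K=\emptyset$ is trivial. Let $v+W$ be the affine hull of $K$, with $v$ rational. Choose an integer $\kappa\geq1$ with $\kappa v\in\ZZ^k$, and let $L=\ZZ^k\cap W^\perp$.

The image of $\Lambda$ in $\RR^k/W$ is a lattice with dual $\Lambda^*\cap L$. So $\Lambda$ misses $v+W$ iff some $c\in\Lambda^*\cap L$ satisfies $c\cdot v\notin\ZZ$. The latter property of $c$ depends only on its class modulo $\kappa L$. This yields a finite disjunction $\psi$ of formulas (\ref{eq:meet}). If $t=0$ we take $\phi_K=\psi$.

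Let $t\geq1$, and choose a $t$-dimensional rational simplex $\Delta\subseteq K$. Modulo $L$, only finitely many $c\in\ZZ^k\setminus L$ vary by at most $\omega(t)$ on $\Delta$. Compute a set $\Gamma$ of representatives. For $c\in\Gamma$ and $j\in\ZZ$, let $K_{c,j}=\{x\in K\mid c\cdot(x-v)=j/\kappa\}$. These sets have dimension less than $t$, and finitely many of them are nonempty. Define
\[\phi_K\ =\ \psi\ \vee\ \bigvee_{c\in\Gamma}\Big(\Lambda^*\cap(c+L)\neq\emptyset\ \wedge\ \bigwedge_j\phi_{K_{c,j}}\Big).\]

If $\Lambda^*$ meets $c+L$, then $c$ is integral on $\Lambda\cap W$. For $x\in K\cap\Lambda$ we have $\kappa(x-v)\in\Lambda\cap W$, so $x$ lies in some $K_{c,j}$. Hence $\phi_K$ implies $K\cap\Lambda=\emptyset$.

Conversely, assume that $K\cap\Lambda=\emptyset$ and that $\psi$ fails. Then $\Lambda\cap(v+W)$ is a translate of $\Lambda\cap W$ that misses $\Delta$. Flatness gives a nonzero form on $W$ that is integral on $\Lambda\cap W$ and varies by at most $\omega(t)$ on $\Delta$. Since $\Lambda\cap W$ is a direct summand of $\Lambda$, this form extends to an element of $\Lambda^*$. That element lies in $c+L$ for some $c\in\Gamma$, and the corresponding disjunct holds.\qed
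\end{proof}

\begin{definition}
An integer point $p\notin P$ is an \emph{observer} of $P$ if $e(q)=e(p)$ for every integer point $q\in P_p\setminus P$.
\end{definition}
For bounded $P$, this means that $p$ is the only new integer point of $P_p$, as in \cite{AS22}. For a set of indices $I$ and an index $i$, let
\begin{align*}
R_I&=\{r\in R\mid a_k\cdot r=0\text{ for all }k\in I\},\\
K_i&=\{(x,\lambda)\mid 0<\lambda<1,\ x\in(1-\lambda)P,\ a_i\cdot x=(1-\lambda)b_i\}.
\end{align*}
These sets do not depend on $p$.

\begin{lemma}\label{lem:obs}
Let $p\notin P$ be an integer point and $I=\{i\mid e_i(p)>0\}$. Then $p$ is an observer iff for every $i\in I$:
\begin{enumerate}
\item $R_{\{i\}}=R_I$, and
\item $K_i\cap\Lambda((-p,1),e_i(p))=\emptyset$.
\end{enumerate}
In this case the integer points of $P_p\setminus P$ are those of $p+R_I$. Consequently, one can compute a divisibility formula that defines the observers of $P$.
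\end{lemma}
\begin{proof}
If Condition 1 fails, there is an integer vector $r\in R$ with $a_i\cdot r=0$ and $a_k\cdot r<0$ for some $k\in I$. Then $p+r\in P_p\setminus P$ and $e_k(p+r)<e_k(p)$. The points of the lattice in Condition 2 are the $(q-\lambda p,\lambda)$ with $q\in\ZZ^d$ and $\lambda e_i(p)\in\ZZ$. If such a point is in $K_i$, then $q\in P_p$ and $0<e_i(q)=\lambda e_i(p)<e_i(p)$. In both cases $p$ is not an observer.

Assume that both conditions hold, and let $q\in P_p\setminus P$ be an integer point. Take the least $\lambda\in[0,1]$ satisfying (\ref{eq:hull}). It is positive, so equality holds for some $i\in I$. Then $\lambda e_i(p)$ is an integer, and Condition 2 forces $\lambda=1$. Hence $q-p\in R_{\{i\}}=R_I$. Conversely, every point $q\in p+R_I$ lies in $P_p$ and satisfies $e(q)=e(p)$.

For the last claim, take a disjunction over the sets $I$ that satisfy Condition 1. Every point of $K_i$ has the form $((1-\lambda)v+r,\lambda)$, with $v\in\conv(V)$, $a_i\cdot v=b_i$ and $r\in R_{\{i\}}$. Write $r$ as a nonnegative combination of integer generators of $R_{\{i\}}$, and drop the integer parts of the coefficients. This shows that $K_i$ meets a lattice containing $\ZZ^{d+1}$ iff its intersection with a fixed computable box does. Lemma~\ref{lem:elim} therefore expresses Condition 2, with $z=(-p,1)$ and $H=a_i\cdot p-b_i$.\qed
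\end{proof}

\begin{theorem}\label{thm:ineq}
When the literals are the linear inequalities, it is decidable whether a clause is a prime implicate of a Presburger formula.
\end{theorem}
\begin{proof}
If $p$ is safe, then so is every integer point $q\in P_p\setminus P$, since $P_q\subseteq P_p$; moreover $e(q)\leq e(p)$. A safe point that minimizes $\sum_ie_i$ is therefore an observer. The integer points of $P$ satisfy $Q$, hence falsify $S$. By Lemma~\ref{lem:obs}, an observer $p$ with index set $I$ is thus safe iff no integer point of $p+R_I$ satisfies $S$. This is a Presburger condition on $p$, from which quantifiers can be eliminated. The existence of a safe observer is then a closed divisibility formula, whose truth is decidable.\qed
\end{proof}

\subsection{Allowing equations and disequations}

Now let the literals also include $a\cdot x=b$ and $a\cdot x\neq b$. This changes the notion of primality, because a cube may exclude finitely many hyperplanes. All hyperplanes below are rational. Let $L=\spn(R)$. For an integer point $p\notin Q$, call a hyperplane \emph{admissible} if it contains neither $p$ nor a solution of $Q$. Let $B_p$ be the set of solutions of $S$ in $P\cup(p+R)$.

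\begin{proposition}\label{prop:cover}
There is a strictly weaker explanation iff, for some integer point $p\notin Q$, the set $B_p$ is covered by finitely many admissible hyperplanes.
\end{proposition}
\begin{proof}
If a weaker explanation has a new solution $p$, then its inequalities and equations hold on $P_p\supseteq B_p$, so its disequations provide the cover. Conversely, take the inequalities of $P_p$ and exclude the hyperplanes of the cover. Exclude also the admissible hyperplanes $a_i\cdot x=b_i+j$, for $0<j<e_i(p)$. A remaining integer point $q\notin P$ satisfies $e_i(q)=e_i(p)>0$ for some $i$. Then $\lambda=1$ in (\ref{eq:hull}), so $q\in p+R$. Hence no remaining point satisfies $S$.\qed
\end{proof}

We use the following fact twice. If finitely many hyperplanes cover $q+\mathbb{N}r_1+\dots+\mathbb{N}r_k$, then one of them contains $q+\spn(r_1,\dots,r_k)$. This holds because a nonzero polynomial cannot vanish on $\mathbb{N}^k$.

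\begin{lemma}\label{lem:admissible}
Let $q\in\ZZ^d$ and let $W$ be the span of a rational cone contained in $R$. Then $q+W$ lies in an admissible hyperplane iff one of the following holds:
\begin{enumerate}
\item for some face $F$ of $R$ with $W\subseteq\spn(F)$, the space $q+\spn(F)$ misses $Q\cup\{p\}$;
\item $q+L$ misses $Q$, and $p\notin q+W$;
\item a hyperplane $h$ excluded by a disequation of $Q$ contains $q+W$, and $p\notin h\cap(q+L)$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $c\cdot(x-q)=0$ be admissible, with $c\in W^\perp$. If $c$ does not take both signs on $R$, then Condition 1 holds with $F=R\cap c^\perp$. If $q+L$ misses $Q$, then Condition 2 holds. In the remaining case, $q+L$ contains a solution $x_0$ of $Q$, and $c^\perp$ contains an integer vector $r$ in the relative interior of $R$. For a large integer $j$, we have $q+jr\in x_0+R$. The integer points of $q+jr+(R\cap c^\perp)$ then satisfy the inequalities and equations of $Q$, but are not solutions of $Q$. So one excluded hyperplane $h$ contains $q+(L\cap c^\perp)$. As $x_0\notin h$, this space is $h\cap(q+L)$, and Condition 3 holds.

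Assume Condition 1, and let $U=\spn(F)$. The vectors $c\in U^\perp$ that are negative on $R\setminus F$ form a nonempty open subset of $U^\perp$. Let $c$ range over a compact ball in this set. The points $x\in P$ with $c\cdot(x-q)=0$ then stay in a fixed set that is bounded modulo $U$. So only finitely many classes modulo $U$ of points of $Q\cup\{p\}$ have to be avoided. None is the class of $q$, and a rational $c$ outside finitely many proper subspaces avoids them all.

Under Condition 2 or 3, there is an integer vector $c\in W^\perp$ such that $c\cdot(x-q)\neq0$ for all $x\in Q\cup\{p\}$ lying in $q+L$. The set $Q\cup\{p\}$ meets finitely many translates of $L$. So there is an integer vector $g\in L^\perp$ such that $g\cdot(x-q)$ is nonzero and bounded on its other points. For a large integer $\kappa$, the hyperplane $(\kappa c+g)\cdot(x-q)=0$ is admissible and contains $q+W$.\qed
\end{proof}

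\begin{theorem}\label{thm:diseq}
When the literals are the linear inequalities, equations and disequations, it is decidable whether a clause is a prime implicate of a Presburger formula.
\end{theorem}
\begin{proof}
By quantifier elimination, $B_p$ is a finite union of sets $B_{p,j}$, each defined by inequalities and congruences. The recession cone of the inequalities of $B_{p,j}$ is contained in $R$ and does not depend on $p$. Let $W_j$ be its span. The set $B_{p,j}$ meets finitely many translates of $W_j$. With any point $q$, it contains $q+\mathbb{N}r_1+\dots+\mathbb{N}r_k$ for some vectors $r_1,\dots,r_k$ spanning $W_j$. So $B_p$ has a finite admissible cover iff, for all $j$ and all $q\in B_{p,j}$, the space $q+W_j$ lies in an admissible hyperplane. By Lemma~\ref{lem:admissible}, this is a Presburger condition on $p$, and Proposition~\ref{prop:cover} concludes.\qed
\end{proof}

\section{On implicates of bounded length}\label{sec:two}

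We return to equational logic. The algorithm of \cite{EPS18} accepts any filter on sets of hypotheses that is closed under subsets, such as being a set of at most two equations. Without a finite set of abducibles, one cannot decide whether any implicate passes this filter.

\begin{theorem}\label{thm:two}
Given a ground equational formula $S$, it is decidable whether $S$ has an implicate of the form $s\neq t$. It is undecidable whether $S$ has an implicate of the form $s\neq t\vee s'\neq t'$.
\end{theorem}
\begin{proof}
Let $N$ be the set of subterms of $S$. Apply Proposition~\ref{prop:diseq} to the cube that describes a type. It shows that $S\models s\neq t$ iff, for every type $M$, the terms $s$ and $t$ are $\gen{M}$-equivalent to terms of $N$ in different $M$-classes. The $\gen{M}$-class of a term of $N$ is an effectively regular tree language. The first problem is therefore decided by computing the reachable states of a product automaton.

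For the second problem we use the finite tiling problem, which is undecidable \cite{Kari}. An instance is a finite set of square tiles with coloured sides, including a blank tile whose sides are all white. The question is whether the plane has a valid tiling with a finite, nonzero number of non-blank tiles.

Take a binary symbol $g$, two constants $c,d$, and a constant for each tile and each colour, white being $o$. Encode a list $t_1,\dots,t_k$ as $g(t_1,\dots g(t_k,o))$. A \emph{row} is a list of horizontally matching tiles with white ends. A \emph{picture} is a list of rows that contains a non-blank tile. Pictures are recognized by a complete deterministic bottom-up tree automaton. We add its states as constants and read its transitions as equations. Let $S=S_1\vee S_2\vee S_3\vee S_4$, where:
\begin{itemize}
\item $S_1$ consists of the transitions and of $c\neq q$ for each final state $q$;
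\item $S_2$ states that every colour equals $o$, that $g(o,o)=o$, and that $d\neq o$;
\item $S_3$ states that every tile equals its south colour, that $g(o,o)=o$, and that $c\neq d$;
\item $S_4$ states that every tile equals its north colour, that $g(o,o)=o$, and that $c\neq g(o,d)$.
\end{itemize}

Given a finite tiling, take a rectangle that contains its non-blank tiles. Let $s$ be the list of its rows from north to south, and let $t$ be obtained from $s$ by replacing each tile by its south colour. White rows reduce to $o$ by $g(o,o)=o$. Hence $c=s\wedge d=t$ contradicts each $S_i$.

Conversely, let $Q$ be an explanation made of at most two equations. Modulo $Q$ and the transitions, $c$ is equivalent to a state. Modulo $Q$ and the equations of $S_2$, $d$ is equivalent to $o$. So each of $c,d$ is a side of a nontrivial equation of $Q$. If $c=d$ is one of the equations, then the other one equates $c$ or $d$ with a third term. In all cases $Q$ is equivalent to $c=s\wedge d=t$, with $s,t\notin\{c,d\}$.

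Suppose that $c$ occurs in $s$, or that $d$ occurs in $s$ and $c$ in $t$. Then every term equivalent to $c$ modulo $Q$ and the transitions contains $c$ or $d$, which is impossible. Similarly, $S_2$ shows that $d$ does not occur in $t$. After a substitution, we may assume that $s$ and $t$ contain neither $c$ nor $d$.

Now $S_2$ shows that $t$ is built on $g$ and colours. Then $S_3$ shows that $s$ contains no state, and $S_1$ shows that $s$ is a picture. Place the $j$-th tile of its $i$-th row at position $(i,j)$, for $i,j\geq0$, and blank tiles elsewhere. Horizontal neighbours match. Read terms on $g$ and colours as infinite trees, by unfolding $o$ into $g(o,o)$. Let $t_{ij}$ be the $j$-th entry of the $i$-th entry of $t$ in this reading. By $S_3$, the south colour at $(i,j)$ is $t_{ij}$. By $S_4$, the north colour is white at $(0,j)$ and is $t_{ij}$ at $(i+1,j)$. The tiling is therefore valid.\qed
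\end{proof}

\section{Conclusion}\label{sec:conc}

We showed that the prime implicates of a formula form a decidable set in ground equational logic, and in linear integer arithmetic with either of the two sets of literals of Section~\ref{sec:lia}. They can therefore be enumerated without a set of abducibles, and without ever retracting an answer. The enumeration may be infinite. A bound on the number of hypotheses behaves differently: the existence of an explanation made of two equations is undecidable.

Several questions remain open. We have not treated the combination of the two theories, nor congruence literals in arithmetic clauses, and we have not determined the complexity of the arithmetic problems. Theorem~\ref{thm:two} does not cover two-literal clauses of arbitrary signs. Finally, we do not know whether it is decidable that a given implicate is entailed by some prime implicate.

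\end{document}
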